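\documentclass{elsarticle}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\orth}{orth}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Hr}{H_{\mathrm r}}
\newcommand{\Hl}{H_{\mathrm l}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\begin{document}

\begin{frontmatter}

\title{A Low-Rank Corrected Cyclic Reduction Algorithm for a Class of Quadratic Matrix Equations with Eigenvalues on the Unit Circle}
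\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The block-shifted cyclic reduction of Li and Meini computes the minimal solutions $G$ and $R$ of a quadratic matrix equation and of its reversal when the eigenvalues on the unit circle are double. It rests on the quadratic convergence of cyclic reduction (CR) on two invariant subspaces. It assumes that CR does not break down, that the iterates are bounded, and that a block arising in the deflation is nonsingular. We remove these three hypotheses by normalizing the last iterate, adding a low-rank correction, and using inverse-free steps after a breakdown. In exact arithmetic, the approximations converge quadratically to $G$ and $R$ themselves, at a rate no worse than the product of the two subspace rates. Any Jordan structure on the circle is allowed, provided that the matrix polynomial has a weak canonical factorization and that a rule selecting $G$ through its Jordan chains is given. Such a rule exists whenever $G$ is an isolated solution, and in the setting of Li and Meini it is known in advance. Explicit examples show that each of the three hypotheses can fail and that the product rate is attained.
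\end{abstract}

\end{frontmatter}

\section{Introduction}

Given $A_0,A_1,A_2\in\mathbb C^{m\times m}$, we study the quadratic matrix equation (QME)
\begin{equation}\label{eq:qme}
A_0+A_1X+A_2X^2=0
\end{equation}
and its reversal $X^2A_0+XA_1+A_2=0$. Their solutions $G$ and $R$ of smallest spectral radius are basic quantities in the theory of quasi-birth-death (QBD) processes \cite{LR99,BLM05}. They also factor the matrix polynomial $A(z)=A_0+zA_1+z^2A_2$, which is useful in quadratic eigenvalue problems \cite{HK00}.

Cyclic reduction (CR) is a standard method for this task \cite{BLM05,BM09}, and it is a form of the structure-preserving doubling algorithm \cite{CCGHLX09,HLL18}. Its classical theory gives quadratic convergence when a circle separates the eigenvalues of $A(z)$ into two groups of $m$. In the critical case both $G$ and $R$ have eigenvalues on the unit circle, and there is no such separation. Linear convergence is then known for null recurrent QBDs \cite{Guo02,CCGHLX09}. It is also known for doubling algorithms when the Jordan blocks on the circle have even size, a dual equation is solvable and no breakdown occurs \cite{HL09,HLL18}. The recent framework \cite{LLXLL26} allows permuted bases, and its analysis of the critical case again concerns blocks of even size.

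Quadratic convergence can be restored by shifting the eigenvalues on the circle, if they and their eigenvectors are known beforehand \cite{HMR01,BLM17,BM17}. For Riccati equations associated with an M-matrix, Iannazzo and Poloni \cite{IP13} compute a small central subspace by orthogonal iteration and shift it before doubling. For the critical case of these equations, Huang, Huang, Li and Lin \cite{HHLL16} show that only a rank-one component of the iterates converges slowly, and they recover it in a second phase.

The work closest to ours is that of Li and Meini \cite{LM25}, who allow $\ell$ unknown double eigenvalues on the circle. Let $\alpha$ and $\beta$ be the largest moduli of the eigenvalues of $G$ and of $R$ in the open unit disk. Assuming that CR does not break down and stays bounded, they prove that two of its sequences tend to zero on the corresponding invariant subspaces, with quadratic rates $\alpha$ and $\beta$. Their block-shifted CR (\texttt{BS-CR}) deflates these subspaces, which requires a certain block to be nonsingular, and solves the remaining $\ell\times\ell$ equation by the QZ algorithm. No bound is given there for the error in $G$ and $R$.

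We strengthen this result by means of a low-rank corrected CR algorithm, called \texttt{LC-CR}. We assume that $A(z)$ has a weak canonical factorization and that a selection rule is given which tells what part of the Jordan chains on the circle belongs to $G$. A rule exists for every isolated $G$. Under the assumptions of \cite{LM25}, it takes half of each chain. Suppose that the algorithm performs $k$ doubling steps and $j$ steps of a cheaper subspace iteration, in exact arithmetic, on coefficients with errors of size $\varepsilon\le2^{-k^3}$. Theorem~\ref{thm:main} states that, for a constant $c$ and all large $k$,
\[
\|G_k-G\|+\|R_k-R\|\le n^c\left[(\alpha\beta)^n+\bigl(n^c\max\{\alpha,\beta\}^n\bigr)^j+\varepsilon\right],\qquad n=2^k .
\]
The three hypotheses on breakdown, boundedness and nonsingularity are not needed. The eigenvalues on the circle may have any multiplicities, and their number is not an input. With exact data and $j=k$, the rate for the whole solution is $\alpha\beta$, whereas the error of \texttt{BS-CR} can be of order $\alpha^n$ or larger. Moreover, $\varepsilon$ appears to the first power, although the solutions of the perturbed equation may be at distance $\sqrt\varepsilon$ from $G$.

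The key step is a least-squares normalization of the CR iterates. It yields a matrix whose difference from $A_1+A_2G$ is exactly $R^n\Phi_kG^n$, with $\Phi_k$ bounded even when CR diverges. A correction of low rank then removes the part of $G^n$ and $R^n$ that does not decay. Several of the other ingredients are known. Rescaling the doubled pencil and squaring it without inverses go back to \cite{Mal93,BDG97}; see also \cite{MP12}. Three-way splittings of the spectrum are computed in \cite{DS09} for symplectic matrices. The use of a central subspace is related to \cite{IP13}, and the idea of a second phase to \cite{HHLL16}. Averaging clusters of eigenvalues is standard in computing Jordan forms \cite{KR80}.

Section~\ref{sec:prel} recalls CR and states the assumptions. Section~\ref{sec:corr} describes the subspaces associated with the unit circle and the correction built from them. Section~\ref{sec:conv} studies the normalized iterates. Section~\ref{sec:alg} presents \texttt{LC-CR} and proves the main theorem. Section~\ref{sec:ex} compares it with \texttt{BS-CR} on examples, and Section~\ref{sec:concl} concludes.

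\section{Preliminaries and assumptions}\label{sec:prel}

We write $\|B\|$ for the spectral norm, $\rho(B)$ for the spectral radius, $\sigma(B)$ for the spectrum, $\sigma_i(B)$ for the $i$th largest singular value and $B^\dagger$ for the Moore--Penrose inverse. Matrices with no rows or no columns are allowed, and statements about them are void. \emph{The letter $n$ always stands for $2^k$.}

The notation $a\lesssim b$ means that $a\le n^cb$ for all $k\ge k_0$. The constants $c$ and $k_0$ may depend on $A(z)$, on $G$ and on the selection rule defined below. They do not depend on the parameter $j$ or on the perturbation considered later, and the same applies to the phrase ``for large $k$''. By the Jordan form, a fixed matrix $B$ satisfies $\|B^n\|\lesssim\rho(B)^n$.

The eigenvalues of $A(z)$ are the roots $\lambda_1,\dots,\lambda_{2m}$ of $\det A(z)$, including those at infinity, in order of nondecreasing modulus.

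\subsection{Cyclic reduction and its block-shifted variant}

Starting from $A_i^{(0)}=A_i$ and $\widehat A_1^{(0)}=A_1$, CR computes
\begin{equation}\label{eq:cr}
\begin{aligned}
A_0^{(k+1)}&=-A_0^{(k)}(A_1^{(k)})^{-1}A_0^{(k)},\qquad
A_2^{(k+1)}=-A_2^{(k)}(A_1^{(k)})^{-1}A_2^{(k)},\\
A_1^{(k+1)}&=A_1^{(k)}-A_0^{(k)}(A_1^{(k)})^{-1}A_2^{(k)}-A_2^{(k)}(A_1^{(k)})^{-1}A_0^{(k)},\\
\widehat A_1^{(k+1)}&=\widehat A_1^{(k)}-A_2^{(k)}(A_1^{(k)})^{-1}A_0^{(k)}.
\end{aligned}
\end{equation}
It breaks down if some $A_1^{(k)}$ is singular. The two minus signs in the first line are absent in \cite{LM25}, which only changes the signs of $A_0^{(k)}$ and $A_2^{(k)}$.

Suppose that $|\lambda_m|<1<|\lambda_{m+1}|$, that CR does not break down, and that both \eqref{eq:qme} and the dual equation $A_0X^2+A_1X+A_2=0$ have solutions of spectral radius less than one. The classical convergence theorem \cite{BLM05,BM09} then gives
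\begin{equation}\label{eq:classical}
\limsup_{k\to\infty}\|G+(\widehat A_1^{(k)})^{-1}A_0\|^{1/n}\le|\lambda_m|/|\lambda_{m+1}|.
\end{equation}

Li and Meini work in the following setting.
\begin{description}
\item[(LM)] The coefficients are real and $1\le\ell<m$. The polynomial $A(z)$ has $m-\ell$ eigenvalues inside the unit circle, $m-\ell$ outside, and $\ell$ distinct double eigenvalues $\mu_1,\dots,\mu_\ell$ on it. There is a unique solution $G$ whose eigenvalues are the inner ones and the $\mu_i$. There is a unique solution $R$ of the reversed equation whose eigenvalues are the reciprocals of the outer ones and of the $\mu_i$.
\end{description}
As noted in \cite[Section 2.2]{LM25}, these conditions imply $\dim\ker A(\mu_i)=1$ and the factorization \eqref{eq:fact} below. Let the columns of $W_{G,1}$ be an orthonormal basis of the invariant subspace of $G$ for the eigenvalues in the open unit disk. Let the rows of $T_{R,1}$ be an orthonormal basis of the analogous left invariant subspace of $R$.

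\begin{proposition}[{\cite[Proposition 4]{LM25}}]\label{prop:LM}
If {\rm(LM)} holds, CR does not break down and the sequences \eqref{eq:cr} are bounded, then
\[
\limsup_{k\to\infty}\|A_0^{(k)}W_{G,1}\|^{1/n}\le|\lambda_{m-\ell}|,\qquad
\limsup_{k\to\infty}\|T_{R,1}A_2^{(k)}\|^{1/n}\le1/|\lambda_{m+\ell+1}|.
\]
\end{proposition}

When stopped at step $k$, \texttt{BS-CR} takes the last $m-\ell$ right singular vectors of $A_0^{(k)}$ as the columns of a matrix $\widehat W$, and the last $m-\ell$ left singular vectors of $A_2^{(k)}$ as the rows of a matrix $\widehat T$. It forms
\begin{equation}\label{eq:bs}
\widehat\Lambda=-\widehat W^*(\widehat A_1^{(k)})^{-1}A_0\widehat W,\qquad
\bar A_{122}=\widehat T(A_1\widehat W+A_2\widehat W\widehat\Lambda).
\end{equation}
For the comparison in Section~\ref{sec:ex} we need only two facts: the algorithm inverts $\bar A_{122}$, and its output satisfies $G^{\rm BS}_k\widehat W=\widehat W\widehat\Lambda$.

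\subsection{Assumptions}

From now on we assume only that $A(z)$ has a \emph{weak canonical factorization}
\begin{equation}\label{eq:fact}
A(z)=(I-zR)H(zI-G),\qquad\det H\ne0,\quad\rho(G)\le1,\quad\rho(R)\le1 .
\end{equation}
Thus $A_0=-HG$, $A_1=H+RHG$ and $A_2=-RH$. The matrices $G$ and $R$ solve \eqref{eq:qme} and its reversal, and
\begin{equation}\label{eq:GRH}
H=A_1+A_2G,\qquad G=-H^{-1}A_0,\qquad R=-A_2H^{-1}.
\end{equation}
It is therefore enough to compute $H$.

Let $\Pi_G$ and $\Pi_R$ be the spectral projectors of $G$ and $R$ for the eigenvalues of modulus one. Put
\begin{gather*}
\ell_G=\rank\Pi_G,\qquad\ell_R=\rank\Pi_R,\qquad d=\ell_G+\ell_R,\\
\alpha=\rho(G(I-\Pi_G)),\qquad\beta=\rho(R(I-\Pi_R)),\qquad\theta=\max\{\alpha,\beta\}<1 .
\end{gather*}
Under (LM) we have $d=2\ell$, $\alpha=|\lambda_{m-\ell}|$ and $\beta=1/|\lambda_{m+\ell+1}|$. We also use
\[
\Hr=\mat{I\\H},\qquad\Hl=\mat{-H&I},\qquad\kappa=\sqrt{1+\|H\|^2},\qquad
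S_n=\sum_{i=0}^{n-1}G^iH^{-1}R^i .
\]
Note that $\Hl\Hr=0$, $\|\Hr\|=\|\Hl\|=\kappa$ and $S_{2n}=S_n+G^nS_nR^n$. The powers of $G$ and $R$ grow at most polynomially, so $\|S_n\|\lesssim1$.

\subsection{Cyclic reduction as repeated squaring}

Consider pairs $(M,L)$ of $2m\times2m$ matrices. A pair is regular if $\det(M-zL)\not\equiv0$. We write $(M,L)\sim(\Xi M,\Xi L)$ for nonsingular $\Xi$ and call such pairs equivalent. A \emph{square} of $(M,L)$ is a pair $(M'M,L'L)$ with
\[
M'L=L'M,\qquad\rank\mat{M'&L'}=2m .
\]
A QR factorization of $\smat{L\\-M}$ always provides one; this is the inverse-free step of \cite{Mal93,BDG97}. If the pair is regular, then $\smat{L\\-M}$ has full column rank and the rows of $[M'\ L']$ form a basis of its left null space. Hence squares of equivalent regular pairs are equivalent.

As long as CR has not broken down, set $D_k=A_1^{(k)}-\widehat A_1^{(k)}$ and
\begin{equation}\label{eq:pencil}
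M_k=\mat{-A_0^{(k)}&0\\-\widehat A_1^{(k)}&I},\qquad L_k=\mat{D_k&I\\A_2^{(k)}&0}.
\end{equation}
It is well known \cite{CCGHLX09,HLL18} that $(M_{k+1},L_{k+1})$ is a square of $(M_k,L_k)$. This is checked by multiplying out with
\[
M'=\mat{-A_0^{(k)}(A_1^{(k)})^{-1}&0\\-A_2^{(k)}(A_1^{(k)})^{-1}&I},\qquad
L'=\mat{I&-A_0^{(k)}(A_1^{(k)})^{-1}\\0&-A_2^{(k)}(A_1^{(k)})^{-1}}.
\]
After a breakdown we continue with inverse-free steps, so that $(M_k,L_k)$ is defined for every $k$. The switch may also be made earlier, since the algorithm uses only the equivalence class of $(M_k,L_k)$.

The next lemma collects the closed forms that we need; formulas of this kind are classical for CR and doubling \cite{BM09,HLL18}. Define
\[
\cM_n=\mat{G^n&0\\0&I}\mat{I&0\\-H&I},\qquad\cL_n=\mat{I&S_n\\0&R^n}\mat{I&0\\-H&I}.
\]

\begin{lemma}\label{lem:square}
\begin{enumerate}
\item[(i)] Let $\mathsf M=\diag(J,I)$ and $\mathsf L=\diag(I,J')$ be partitioned conformally, and let $Q$ be nonsingular. Squaring $k$ times any pair equivalent to $(\mathsf MQ^{-1},\mathsf LQ^{-1})$ gives a pair equivalent to $(\mathsf M^nQ^{-1},\mathsf L^nQ^{-1})$.
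\item[(ii)] For every $k$, $(M_k,L_k)\sim(\cM_n,\cL_n)$.
\item[(iii)] The first $k$ steps of CR can be performed if and only if $S_2,S_4,\dots,S_n$ are nonsingular. In that case
\begin{equation}\label{eq:closed}
A_0^{(k)}=-S_n^{-1}G^n,\quad A_2^{(k)}=-R^nS_n^{-1},\quad
\widehat A_1^{(k)}=H+R^nS_n^{-1}G^n,\quad D_k=S_n^{-1}-H .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The pairs $(\mathsf M^nQ^{-1},\mathsf L^nQ^{-1})$ are regular. The choice $M'=\mathsf M^n$, $L'=\mathsf L^n$ shows that the pair for $2n$ is a square of the pair for $n$.

(ii) For $k=0$ take $\Xi=\smat{H&0\\-RH&I}$. The pair $(\cM_n,\cL_n)$ is regular because
\begin{equation}\label{eq:det}
\det(\cM_n-z\cL_n)=\det(G^n-zI)\det(I-zR^n).
\end{equation}
The choice $M'=\diag(G^n,I)$, $L'=\smat{I&G^nS_n\\0&R^n}$ shows that $(\cM_{2n},\cL_{2n})$ is a square of it.

(iii) Suppose that $k$ steps have been performed, and write $(M_k,L_k)=(\Xi\cM_n,\Xi\cL_n)$. The second block column of $M_k$ forces $\Xi=\smat{\Xi_1&0\\\Xi_2&I}$. The second block column of $L_k$ gives $\Xi_1S_n=I$ and $\Xi_2S_n=-R^n$, and the first block columns then give \eqref{eq:closed}. Thus $A_1^{(k)}=S_n^{-1}+R^nS_n^{-1}G^n$. The identity $\det(I+BB')=\det(I+B'B)$ yields $\det A_1^{(k)}=\det S_{2n}/(\det S_n)^2$, and the claim follows by induction.
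\end{proof}

\section{Correction for the eigenvalues lying on the unit circle}\label{sec:corr}

In this section we show that the action of $H$ on the invariant subspaces of $G$ and $R$ associated with the unit circle is determined by a problem of size $d$. We then use this information to correct an approximation of $H$.

By \eqref{eq:det} with $n=1$ and the Weierstrass form, there is a nonsingular matrix $Q=[Q_s\ Q_c\ Q_u]$ such that
\begin{equation}\label{eq:weier}
(M_0,L_0)\sim\bigl(\diag(\Lambda,C,I)\,Q^{-1},\ \diag(I,I,\Gamma)\,Q^{-1}\bigr).
\end{equation}
Here $\rho(\Lambda)=\alpha$, $\rho(\Gamma)=\beta$, and $C$ is a $d\times d$ matrix with all its eigenvalues on the unit circle. We take $Q_c$ with orthonormal columns and denote by $Q^c$ the middle block row of $Q^{-1}$. The right and left \emph{central subspaces} are $\cC=\ran Q_c$ and $\cC_*=\ran(Q^c)^*$. From \eqref{eq:GRH} we also have
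\begin{equation}\label{eq:defl}
M_0\Hr=L_0\Hr G .
\end{equation}

\begin{proposition}\label{prop:central}
There is a $C$-invariant subspace $\cN_G\subseteq\mathbb C^d$ of dimension $\ell_G$ such that
\[
\ran(\Hr\Pi_G)=Q_c\cN_G,\qquad\ran(\Pi_R\Hl)^*=\{v\in\cC_*:\ v\perp Q_c\cN_G\}.
\]
The restriction of $C$ to $\cN_G$ is similar to the restriction of $G$ to $\ran\Pi_G$.
\end{proposition}

\begin{proof}
We use the fact that $B=B_1BB_2$ and $\rho(B_1)\rho(B_2)<1$ imply $B=0$. Let the columns of $X$ be a basis of $\ran\Pi_G$, and let the rows of $Y$ be a basis of the row space of $\Pi_R$. Then $GX=XG_c$ and $YR=R_cY$, where the eigenvalues of $G_c$ and $R_c$ have modulus one.

Let $B_s,B_c,B_u$ be the block rows of $Q^{-1}\Hr X$. By \eqref{eq:weier} and \eqref{eq:defl},
\[
B_s=\Lambda B_sG_c^{-1},\qquad CB_c=B_cG_c,\qquad B_u=\Gamma B_uG_c .
\]
Hence $B_s=0$ and $B_u=0$. The subspace $\cN_G=\ran B_c$ satisfies the first identity and the last assertion.

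Next, $\cM_1Q_s=\cL_1Q_s\Lambda$ and $\cM_1Q_u\Gamma=\cL_1Q_u$. The second block rows of $\cM_1$ and $\cL_1$ are $\Hl$ and $R\Hl$, so
\[
Y\Hl Q_s=R_c(Y\Hl Q_s)\Lambda,\qquad Y\Hl Q_u=R_c^{-1}(Y\Hl Q_u)\Gamma .
\]
Both matrices vanish, and therefore $\ran(Y\Hl)^*\subseteq\cC_*$. This subspace is orthogonal to $Q_c\cN_G$ because $\Hl\Hr=0$. The right-hand side of the second identity is $(Q^c)^*\cN_G^\perp$. Its dimension is $d-\ell_G=\ell_R=\rank(Y\Hl)$, so equality holds.
\end{proof}

A polynomial may have several weak canonical factorizations, and an algorithm must be told which one is wanted. A \emph{selection rule} is a function $r(\mu,s)\in\{0,\dots,s\}$ of $\mu\in\mathbb C$ and of an integer $s\ge1$ that is constant in $\mu$ near each eigenvalue of $C$. Let $d_\mu$ be the algebraic multiplicity of $\mu\in\sigma(C)$. We say that $r$ \emph{selects} $G$ if
\begin{equation}\label{eq:rule}
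\cN_G=\sum_{\mu\in\sigma(C)}\ \sum_{s=1}^{d_\mu}(C-\mu I)^{s-r(\mu,s)}\ker(C-\mu I)^s .
\end{equation}
The \emph{halving rule} is $r(\mu,s)=\lfloor s/2\rfloor$. It involves no knowledge of the eigenvalues or of their multiplicities.

\begin{proposition}\label{prop:rule}
\begin{enumerate}
\item[(i)] Suppose that all chains of a Jordan basis of $C$ have even length and that their first halves span $\cN_G$. Then the halving rule selects $G$. This is the case under {\rm(LM)}.
\item[(ii)] If $G$ is isolated among the complex solutions of \eqref{eq:qme} that are similar to $G$, then some rule selects $G$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) On a chain of length $2p$ for $\mu$, the term $(\mu,s)$ of \eqref{eq:rule} is spanned by the first $\max\{0,\min\{s,2p\}-\lceil s/2\rceil\}$ vectors. This number is at most $p$, and it equals $p$ for $s=2p$.

By \eqref{eq:pencil}, $\dim\ker(M_0-\mu L_0)=\dim\ker A(\mu)$. Under (LM), therefore, $C$ has a single Jordan block of size two for each $\mu_i$. Its restriction to $\cN_G$ has the simple eigenvalues $\mu_1,\dots,\mu_\ell$, so $\cN_G$ is spanned by the eigenvectors of $C$.

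(ii) We first show that $\cN_G$ is invariant under every matrix $B$ that commutes with $C$. Put
\[
\mat{X_t\\X_t'}=Q\diag(I,I+tB,I)\,Q^{-1}\Hr .
\]
By \eqref{eq:weier}, equation \eqref{eq:defl} holds with this matrix in place of $\Hr$. That is, $-A_0X_t=X_t'G$ and $X_t'=A_1X_t+A_2X_tG$. For small $t$, the matrix $X_tGX_t^{-1}$ is thus a solution of \eqref{eq:qme} that is similar and close to $G$, and so it equals $G$. Then $X_t$ commutes with $G$ and $\Pi_G$, and $X_t'=HX_t$. Consequently $\smat{X_t\\X_t'}\Pi_G=\Hr\Pi_GX_t$, which means that $(I+tB)\cN_G\subseteq\cN_G$.

The rest is the known description of hyperinvariant subspaces \cite{FHL77}, and we include the argument. The projectors onto the chains of a Jordan basis commute with $C$, so $\cN_G$ is spanned by initial segments of these chains. Let $v_1,\dots,v_s$ be a chain for $\mu$ whose segment has length $p\ge1$, and let $v\in\ker(C-\mu I)^s$. The map that sends $v_i$ to $(C-\mu I)^{s-i}v$ and annihilates the other chains commutes with $C$. Hence $(C-\mu I)^{s-p}\ker(C-\mu I)^s$ is contained in $\cN_G$, and it contains the segment. Thus \eqref{eq:rule} holds if $r(\mu,s)$ is the largest value for which the term $(\mu,s)$ lies in $\cN_G$, extended as a constant to a neighborhood of $\mu$.
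\end{proof}

Once $\cN_G$ is known, Proposition~\ref{prop:central} gives bases $X$ and $Y$ as in its proof, together with the products $HX$ and $YH$. They are used as follows.

\begin{proposition}\label{prop:corr}
Let $X'=HX$ and $Y'=YH$. For any $K$, $U$ and $V$ of compatible sizes, the matrix
\begin{equation}\label{eq:corr}
K^+=K+(X'-KX)U+V(Y'-YK)(I-XU)
\end{equation}
satisfies $K^+-H=(I-VY)(K-H)(I-XU)$.
\end{proposition}

\begin{proof}
Substitute $X'-KX=-(K-H)X$ and $Y'-YK=-Y(K-H)$.
\end{proof}

The correction $K^+-K$ has rank at most $d$. If $UX=I$ and $YV=I$, then $G(I-XU)$ and $(I-VY)R$ are the solutions obtained by shifting the eigenvalues on the circle to zero and infinity \cite{BLM17,BM17}. Formula \eqref{eq:corr} can thus be viewed as a block shift applied after the iteration.

\section{Convergence properties of CR without the boundedness assumption}\label{sec:conv}

By \eqref{eq:closed}, any exponential growth of the CR iterates comes from $S_n^{-1}$. We now cancel this factor without knowing $H$.

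Call a pair \emph{reduced} if it has the form
\[
M=\mat{M_a&0\\M_b&I},\qquad L=\mat{L_a\\L_b},\qquad\rank L_a=m ,
\]
and associate with it the matrices
\begin{equation}\label{eq:FEK}
F=L_a^\dagger M_a,\qquad E=L_b(I-L_a^\dagger L_a),\qquad K=L_bF-M_b .
\end{equation}
Two equivalent reduced pairs differ by a factor $\smat{\Xi_1&0\\\Xi_2&I}$. Since $(\Xi_1L_a)^\dagger=L_a^\dagger\Xi_1^{-1}$ and $L_aL_a^\dagger=I$, they give the same $F$, $E$ and $K$. We denote by $F_k$, $E_k$ and $K_k$ the matrices \eqref{eq:FEK} of any reduced pair equivalent to $(M_k,L_k)$. The CR pair \eqref{eq:pencil} is itself reduced, and for it
\begin{equation}\label{eq:FEKcr}
F_k=-\mat{D_k&I}^\dagger A_0^{(k)},\quad
E_k=A_2^{(k)}\mat{I\\-D_k}^\dagger,\quad
K_k=\widehat A_1^{(k)}-A_2^{(k)}D_k^*(I+D_kD_k^*)^{-1}A_0^{(k)} .
\end{equation}

\begin{theorem}\label{thm:norm}
Assume \eqref{eq:fact}, and put $s_n=1+\kappa\|S_n\|$, so that $s_n\lesssim1$. For every $k\ge0$ the matrices $F_k$, $E_k$ and $K_k$ are defined, and
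\begin{equation}\label{eq:Kerr}
K_k-H=R^n\Phi_kG^n\qquad\text{with}\quad\|\Phi_k\|\le\kappa^2 .
\end{equation}
Moreover, for every matrix $B$ of compatible size,
\begin{equation}\label{eq:twosided}
s_n^{-1}\|G^nB\|\le\|F_kB\|\le\kappa\|G^nB\|,\qquad
s_n^{-1}\|BR^n\|\le\|BE_k\|\le\kappa\|BR^n\| .
\end{equation}
\end{theorem}

\begin{proof}
Set $\Sigma=[I\ \ 0]+S_n\Hl$ and $\Sigma'=\smat{0\\I}-\Hr S_n$. Both have norm at most $s_n$, and
\[
\Sigma\Hr=I,\qquad\Sigma\Sigma'=0,\qquad\Hl\Sigma'=I .
\]
The first identity shows that $\Sigma$ has full row rank and that $\|\Sigma^\dagger\|=\|\Sigma^\dagger\Sigma\Hr\|\le\kappa$. Hence $(\cM_n,\cL_n)$ is reduced, with $M_a=G^n$, $M_b=-H$, $L_a=\Sigma$ and $L_b=R^n\Hl$. By Lemma~\ref{lem:square}(ii),
\[
F_k=\Sigma^\dagger G^n,\qquad E_k=R^n\Hl(I-\Sigma^\dagger\Sigma),\qquad K_k=H+R^n\Hl\Sigma^\dagger G^n .
\]
This gives \eqref{eq:Kerr} with $\Phi_k=\Hl\Sigma^\dagger$, and the upper bounds in \eqref{eq:twosided}. The lower bounds follow from $G^n=\Sigma F_k$ and $R^n=E_k\Sigma'$.
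\end{proof}

When $d=0$, equation \eqref{eq:Kerr} shows that $-K_k^{-1}A_0$ converges to $G$ at the rate \eqref{eq:classical}, whether or not the dual equation is solvable. For general $d$ we obtain the following extension of Proposition~\ref{prop:LM}.

\begin{corollary}\label{cor:sub}
Under \eqref{eq:fact} alone,
\[
\lim_{k\to\infty}\|F_kW_{G,1}\|^{1/n}=\alpha,\qquad\lim_{k\to\infty}\|T_{R,1}E_k\|^{1/n}=\beta,
\]
and
\[
\sigma_{\ell_G}(F_k)^{-1}\lesssim1,\quad\sigma_{\ell_G+1}(F_k)\lesssim\alpha^n,\qquad
\sigma_{\ell_R}(E_k)^{-1}\lesssim1,\quad\sigma_{\ell_R+1}(E_k)\lesssim\beta^n .
\]
If CR does not break down and its sequences are bounded, the same holds with $A_0^{(k)}$ and $A_2^{(k)}$ in place of $F_k$ and $E_k$.
\end{corollary}

\begin{proof}
The limits follow from \eqref{eq:twosided} and Gelfand's formula. On $\ker\Pi_G$ the norm of $G^n$ is $\lesssim\alpha^n$, and on $\ran\Pi_G$ the norm of its inverse is $\lesssim1$. Together with \eqref{eq:twosided}, the minimax principle gives the bounds for the singular values of $F_k$. Those for $E_k$ are obtained in the same way. In the bounded case, the singular values of the pseudoinverses in \eqref{eq:FEKcr} lie in a fixed compact subinterval of $(0,1]$, which proves the last assertion.
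\end{proof}

The central subspaces can be obtained from the same pair $(M_k,L_k)$. Define
\begin{equation}\label{eq:Psi}
\Omega_k=(M_k-2L_k)^{-1}L_k,\qquad\Psi_k=\Omega_k(I+2\Omega_k).
\end{equation}
This amounts to applying the function $\lambda^n/(\lambda^n-2)^2$ to the eigenvalues. For large $n$ it is small both inside and outside the unit circle, while on the circle its modulus lies in $[1/9,1]$.

\begin{proposition}\label{prop:filter}
For large $k$ the matrix $\Psi_k$ is defined, and $\Psi_k=Q_c\Psi_{c,k}Q^c+\Delta_k$ with
\[
\|\Psi_{c,k}^{\pm1}\|\lesssim1,\qquad\|\Delta_k\|\lesssim\theta^n,\qquad\Delta_kQ_c=0,\qquad Q^c\Delta_k=0 .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:weier} and Lemma~\ref{lem:square}(i), as soon as $\beta^n<1/2$ we have
\[
\Psi_k=Q\diag\bigl(\Lambda^n(\Lambda^n-2I)^{-2},\ C^n(C^n-2I)^{-2},\ \Gamma^n(I-2\Gamma^n)^{-2}\bigr)Q^{-1}.
\]
The two outer blocks have norm $\lesssim\theta^n$. Let $\Psi_{c,k}$ be the middle block. We have $\|C^{\pm n}\|\lesssim1$. Since $|\det(C^n-2I)|\ge1$, Cramer's rule gives $\|(C^n-2I)^{-1}\|\lesssim1$.
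\end{proof}

We finally consider perturbed coefficients. The following consequence of the formulas $B^\dagger=(B^*B)^{-1}B^*$ and $B^\dagger=B^*(BB^*)^{-1}$ will be used repeatedly.
\begin{description}
\item[(P)] Let $B$ have full rank, with $\|B\|,\|B^\dagger\|\lesssim1$, and let $\|\widetilde B-B\|\lesssim\delta$, where $\delta\le2^{1-k^3}$. Then $\widetilde B$ has full rank for large $k$, and $\|\widetilde B^\dagger-B^\dagger\|\lesssim\delta$.
\end{description}

\begin{proposition}\label{prop:pert}
Let $\|\widetilde A_i-A_i\|\le\varepsilon\le2^{-k^3}$ for $i=0,1,2$, with no further condition on the $\widetilde A_i$. For large $k$, the matrices $\widetilde\Psi_k$, $\widetilde F_k$, $\widetilde E_k$, $\widetilde K_k$ computed from the $\widetilde A_i$ are defined, and they differ from $\Psi_k$, $F_k$, $E_k$, $K_k$ by $\lesssim\varepsilon$ in norm.
\end{proposition}

\begin{proof}
If $\zeta^n=2$, then $(\log2)/n\le|\zeta|-1\le1/n$. By \eqref{eq:weier} and Cramer's rule, $\|(M_0-\zeta L_0)^{-1}\|\lesssim1$ uniformly in these $\zeta$. By (P), the matrix $\widetilde M_0-\zeta\widetilde L_0$ is nonsingular and the two inverses differ by $\lesssim\varepsilon$. In particular, the perturbed pair is regular. The identities
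\[
x^n-2y^n=\prod_{\zeta^n=2}(x-\zeta y),\qquad
\frac{y^n}{x^n-2y^n}=\frac1{2n}\sum_{\zeta^n=2}\frac{\zeta y}{x-\zeta y}
\]
apply to the two commuting matrices of its Weierstrass form. By Lemma~\ref{lem:square}(i), $\widetilde M_k-2\widetilde L_k$ is therefore nonsingular and
\[
\widetilde\Omega_k=\frac1{2n}\sum_{\zeta^n=2}\zeta\,(\widetilde M_0-\zeta\widetilde L_0)^{-1}\widetilde L_0 .
\]
The same formula holds without tildes. Hence $\|\Omega_k\|\lesssim1$ and $\|\widetilde\Omega_k-\Omega_k\|\lesssim\varepsilon$, which proves the claim for $\Psi_k$.

Now put $\Xi=\cM_n-2\cL_n$. This matrix is nonsingular, $\|\Xi\|\lesssim1$, and $(\cM_n,\cL_n)=(\Xi(I+2\Omega_k),\Xi\Omega_k)$. The pair $(\Xi(I+2\widetilde\Omega_k),\Xi\widetilde\Omega_k)$ is equivalent to $(\widetilde M_k,\widetilde L_k)$ and differs from $(\cM_n,\cL_n)$ by $\lesssim\varepsilon$. Write the second block column of its first matrix as $\smat{B_1\\I+B_2}$, and multiply the pair on the left by $\smat{I&B_1\\0&I+B_2}^{-1}$. The result still differs from $(\cM_n,\cL_n)$ by $\lesssim\varepsilon$. Applying (P) to the matrix $\Sigma$ in the proof of Theorem~\ref{thm:norm}, we see that this pair is reduced and that its matrices \eqref{eq:FEK} satisfy the stated bounds.
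\end{proof}

\section{Combination of CR, subspace iteration, and low-rank correction}\label{sec:alg}

We apply the correction \eqref{eq:corr} to $K_k$, choosing $U$ and $V$ by least squares so that $F_k(I-XU)$ and $(I-VY)E_k$ are small. All ranks are decided with the threshold
\[
\tau_k=2^{-k^2}.
\]
For large $k$ it is smaller than any fixed power of $1/n$, and larger than any fixed root of a quantity that is $\lesssim2^{-k^3}$.

We denote by $\orth(B)$ the result of the Gram--Schmidt process with column pivoting and threshold $\tau_k$. It starts from an empty matrix $Z$. While $(I-ZZ^*)B$ has a column of norm greater than $\tau_k$, it normalizes a column of largest norm and appends it to $Z$.

Algorithm~\ref{alg:central} computes the data associated with the unit circle, and Algorithm~\ref{alg:main} is the complete method. In both, all matrices are formed from the coefficients given as input.

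\begin{algorithm}
\caption{Compute approximations of $X$, $HX$, $Y$ and $YH$}\label{alg:central}
\begin{algorithmic}[1]
\Statex \textbf{Input:} the pairs $(M_0,L_0)$ and $(M_k,L_k)$; an integer $j\ge1$; a selection rule $r$.
\Statex \textbf{Output:} matrices $X$, $X'$, $Y$, $Y'$.
\Statex \textbf{Computation:}
\State Form $\Psi_k$ by \eqref{eq:Psi} and set $Z=W=I_{2m}$.
\State Repeat $j$ times: $Z\gets\orth(\Psi_kZ)$, $W\gets\orth(\Psi_k^*W)$.
\State Compute the eigenvalues of $\widehat C=(L_0Z)^\dagger M_0Z$. Form clusters by linking eigenvalues at distance at most $\tau_k$.
\State For each cluster, with mean $\widehat\mu$, and each $s$ from $1$ to the size of the cluster, set
\[
N_{\widehat\mu,s}=\orth\bigl(((\widehat C-\widehat\mu I)^s)^*\bigr),\qquad
B_{\widehat\mu,s}=(\widehat C-\widehat\mu I)^{s-r(\widehat\mu,s)}(I-N_{\widehat\mu,s}N_{\widehat\mu,s}^*).
\]
\State Apply $\orth$ to the block row made of all the $B_{\widehat\mu,s}$ and call the result $N$. Set $\smat{X\\X'}=ZN$.
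\State Set $B=W^*ZN$ and $[-Y'\ \ Y]=\bigl(\orth(W(I-BB^\dagger))\bigr)^*$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{Compute $G$ and $R$ by the \texttt{LC-CR} algorithm}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} coefficients $A_0$, $A_1$, $A_2$; integers $k,j\ge1$; a selection rule $r$.
\Statex \textbf{Output:} approximations $G_k$ and $R_k$.
\Statex \textbf{Computation:}
\State Compute $(M_k,L_k)$ by $k$ steps of CR, changing to inverse-free steps if CR breaks down.
\State Compute $F_k$, $E_k$, $K_k$ by \eqref{eq:FEKcr}. If inverse-free steps were used, first transform the second block column of $M_k$ into $\smat{0\\I}$ by an equivalence, and use \eqref{eq:FEK}.
\State Compute $X$, $X'$, $Y$, $Y'$ by Algorithm~\ref{alg:central}.
\State Set $U=(F_kX)^\dagger F_k$ and $V=E_k(YE_k)^\dagger$.
\State Set $H_k=K_k+(X'-K_kX)U+V(Y'-YK_k)(I-XU)$.
\State Return $G_k=-H_k^{-1}A_0$ and $R_k=-A_2H_k^{-1}$.
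\end{algorithmic}
\end{algorithm}

Once the ranks are detected correctly, the work beyond the $k$ doubling steps consists of $O(m^3+jm^2d+d^4)$ operations and the eigenvalues of one $d\times d$ matrix. No singular value decomposition is required. The analysis begins with two lemmas on the routine $\orth$.

\begin{lemma}\label{lem:orth}
Let $B^\circ$ be a matrix of rank $p$, of size bounded in terms of $m$, with $\|B^\circ\|,\|(B^\circ)^\dagger\|\lesssim1$. Let $\|B-B^\circ\|\lesssim\delta$, where $\delta\le2^{1-k^3}$. For large $k$, the matrix $Z=\orth(B)$ has $p$ columns, and $\|Z-Z^\circ\|\lesssim\delta$ for an orthonormal basis $Z^\circ$ of $\ran B^\circ$.
\end{lemma}

\begin{proof}
We have $\sigma_p(B)^{-1}\lesssim1$. After $i<p$ steps the residual has norm at least $\sigma_{i+1}(B)\ge\sigma_p(B)$. Its largest column therefore has norm at least $n^{-c}>\tau_k$ for some constant $c$, and the process continues.

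After $p$ steps, $BJ=ZT$, where $J$ selects the pivot columns and $T$ is triangular with diagonal entries at least $n^{-c}$. Since $\|T\|\lesssim1$, Cramer's rule gives $\|T^{-1}\|\lesssim1$. Let $P$ be the orthogonal projector onto $\ran B^\circ$. Then
\[
\|(I-P)Z\|=\|(I-P)(B-B^\circ)JT^{-1}\|\lesssim\delta .
\]
The matrix $Z^\circ=PZ(Z^*PZ)^{-1/2}$ is an orthonormal basis of $\ran B^\circ$, and
\begin{equation}\label{eq:polar}
\|Z-Z^\circ\|\le2\|(I-P)Z\| .
\end{equation}
It follows that $\|(I-ZZ^*)B\|\lesssim\delta$. This is below $\tau_k$ for large $k$, so the process stops.
\end{proof}

\begin{lemma}\label{lem:iter}
In the situation of Proposition~\ref{prop:pert}, there is a constant $c_1$ with the following property. Put
\begin{equation}\label{eq:delta}
\delta=(n^{c_1}\theta^n)^j+\varepsilon .
\end{equation}
For large $k$ and all $j\ge1$ we have $\delta\le2^{1-k^3}$. The matrices $Z$ and $W$ obtained from $\widetilde\Psi_k$ in step~2 of Algorithm~\ref{alg:central} have $d$ columns, and they differ by $\lesssim\delta$ from orthonormal bases $Z^\circ$ of $\cC$ and $W^\circ$ of $\cC_*$.
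\end{lemma}

\begin{proof}
Let $Z_i$ be the $i$th iterate, let $P$ be the orthogonal projector onto $\cC$, and put $\eta_i=\|(I-P)Z_i\|$. By Propositions~\ref{prop:filter} and~\ref{prop:pert}, Lemma~\ref{lem:orth} applies with $B^\circ=Q_c\Psi_{c,k}Q^c$. Hence $Z_1$ has $d$ columns and $\eta_1\lesssim\theta^n+\varepsilon$.

Choose $c_0$ such that $\|\Psi_kv\|\ge n^{-c_0}\|v\|$ for $v\in\cC$. Suppose that $Z_i$ has $d$ columns and that $\eta_i\le\tau_k$. For large $k$, independently of $i$,
\[
\sigma_d(\widetilde\Psi_kZ_i)\ge n^{-c_0}(1-\tau_k)-\|\Psi_k\|\tau_k-\|\widetilde\Psi_k-\Psi_k\|\ge\tfrac12n^{-c_0}.
\]
Thus $Z_{i+1}$ is an orthonormal basis of the whole range of $\widetilde\Psi_kZ_i$. Since $(I-P)\Psi_k=(I-P)\Delta_k(I-P)$, we obtain
\[
\eta_{i+1}\le2n^{c_0}\bigl(\|\Delta_k\|\eta_i+\|\widetilde\Psi_k-\Psi_k\|\bigr).
\]
For a suitable $c_1$ and $q=n^{c_1}\theta^n$, these estimates read $\eta_1\le q+n^{c_1}\varepsilon$ and $\eta_{i+1}\le q\eta_i+n^{c_1}\varepsilon$. For large $k$ we have $q\le2^{-k^3}$ and $q+n^{c_1}\varepsilon\le\tau_k$. By induction, $\eta_i\le\tau_k$ for all $i\ge1$, and $\eta_j\le q^j+2n^{c_1}\varepsilon$. Now use \eqref{eq:polar}. The proof for $W$ is the same, with adjoints.
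\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $A(z)$ have the weak canonical factorization \eqref{eq:fact}, and let $r$ be a rule that selects $G$. There are constants $c$ and $k_0$, depending only on $A(z)$, $G$ and $r$, such that the following holds for all $k\ge k_0$, $j\ge1$ and $0\le\varepsilon\le2^{-k^3}$. Applied in exact arithmetic to any coefficients $\widetilde A_i$ with $\|\widetilde A_i-A_i\|\le\varepsilon$, Algorithm~\ref{alg:main} is well defined, and
\begin{equation}\label{eq:main}
\|G_k-G\|+\|R_k-R\|\le n^c\left[(\alpha\beta)^n+(n^c\theta^n)^j+\varepsilon\right],\qquad n=2^k .
\end{equation}
\end{theorem}

\begin{proof}
Let $\delta$, $Z^\circ$ and $W^\circ$ be as in Lemma~\ref{lem:iter}, and write $B\approx B^\circ$ for $\|B-B^\circ\|\lesssim\delta$. If $d=0$, then $X$ and $Y$ are empty, and only Steps 3 and 4 are needed.

\emph{Step 1: the small problem.} We have $Z^\circ=Q_c\Theta$ with $\Theta$ unitary. By \eqref{eq:weier}, the matrix $L_0Q_c$ has full column rank and $M_0Q_c=L_0Q_cC$. Hence (P) gives $\widehat C\approx C^\circ:=\Theta^*C\Theta$.

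By the Ostrowski--Elsner theorem \cite[Section IV.1]{SS90}, the eigenvalues of $\widehat C$ and $C^\circ$ can be paired so that their distances are at most a constant times $\|\widehat C-C^\circ\|^{1/d}$. This is less than $\tau_k/2$ for large $k$. Since $\tau_k\to0$, there is exactly one cluster for each $\mu\in\sigma(C)$, and it has $d_\mu$ elements. Its mean satisfies
\[
d_\mu(\widehat\mu-\mu)=\frac1{2\pi\mathrm i}\oint z\,\tr\bigl[(zI-\widehat C)^{-1}-(zI-C^\circ)^{-1}\bigr]\,dz ,
\]
where the integral is over a fixed small circle around $\mu$. Thus $\widehat\mu\approx\mu$, and $r(\widehat\mu,s)=r(\mu,s)$ for $s\le d_\mu$.

It follows that $(\widehat C-\widehat\mu I)^s\approx(C^\circ-\mu I)^s$. The singular values of the latter matrix do not depend on $\Theta$, so Lemma~\ref{lem:orth} applies to its adjoint. We obtain
\[
B_{\widehat\mu,s}\approx\Theta^*(C-\mu I)^{s-r(\mu,s)}P_{\mu,s}\Theta ,
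\]
where $P_{\mu,s}$ is the orthogonal projector onto $\ker(C-\mu I)^s$. The block row formed by the right-hand sides also has singular values independent of $\Theta$, and by \eqref{eq:rule} its range is $\Theta^*\cN_G$. A second application of Lemma~\ref{lem:orth} gives $N\approx N^\circ$ for an orthonormal basis $N^\circ$ of $\Theta^*\cN_G$.

\emph{Step 2: the data on the circle.} The matrix $Z^\circ N^\circ$ is an orthonormal basis of $Q_c\cN_G$. By Proposition~\ref{prop:central} it equals $\Hr X^\circ$, where $X^\circ$ is a basis of $\ran\Pi_G$.

Since $Q^cQ_c=I$, the matrix $(W^\circ)^*Z^\circ$ is nonsingular, and its singular values depend only on $\cC$ and $\cC_*$. So (P) applies to $B^\circ=(W^\circ)^*Z^\circ N^\circ$, and
\[
W(I-BB^\dagger)\approx W^\circ\bigl(I-B^\circ(B^\circ)^\dagger\bigr).
\]
The right-hand side is a partial isometry with range $\{v\in\cC_*:v\perp Q_c\cN_G\}$. By Lemma~\ref{lem:orth} and Proposition~\ref{prop:central}, $[-Y'\ \ Y]\approx Y^\circ\Hl$, where $Y^\circ\Hl$ has orthonormal rows and the rows of $Y^\circ$ are a basis of the row space of $\Pi_R$. In summary,
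\begin{equation}\label{eq:data}
X\approx X^\circ,\qquad X'\approx HX^\circ,\qquad Y\approx Y^\circ,\qquad Y'\approx Y^\circ H,
\end{equation}
and the singular values of $X^\circ$ and $Y^\circ$ lie in $[1/\kappa,1]$.

\emph{Step 3: passage to exact data.} Let $F_k$, $E_k$ and $K_k$ denote the matrices for the unperturbed coefficients. By Theorem~\ref{thm:norm} their norms are $\lesssim1$. The inverse of $G^n$ on $\ran\Pi_G$ has norm $\lesssim1$, so \eqref{eq:twosided} shows that $F_kX^\circ$ has full column rank and $\|(F_kX^\circ)^\dagger\|\lesssim1$. Likewise, $Y^\circ E_k$ has full row rank and $\|(Y^\circ E_k)^\dagger\|\lesssim1$. Put
\[
U^\circ=(F_kX^\circ)^\dagger F_k,\qquad V^\circ=E_k(Y^\circ E_k)^\dagger .
\]
By \eqref{eq:data}, Proposition~\ref{prop:pert} and (P), we have $U\approx U^\circ$ and $V\approx V^\circ$. Every factor in the formula for $H_k$ has norm $\lesssim1$. Proposition~\ref{prop:corr} and \eqref{eq:Kerr} therefore give
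\begin{equation}\label{eq:key}
H_k-H\approx\bigl[(I-V^\circ Y^\circ)R^n\bigr]\,\Phi_k\,\bigl[G^n(I-X^\circ U^\circ)\bigr].
\end{equation}

\emph{Step 4: the product rate.} Let $P_1$ be the orthogonal projector onto $\ran(F_kX^\circ)=\ran(F_k\Pi_G)$. Then
\[
F_k(I-X^\circ U^\circ)=(I-P_1)F_k=(I-P_1)F_k(I-\Pi_G).
\]
Using both sides of \eqref{eq:twosided}, we find
\[
\|G^n(I-X^\circ U^\circ)\|\le s_n\|F_k(I-\Pi_G)\|\le\kappa s_n\|G^n(I-\Pi_G)\|\lesssim\alpha^n .
\]
Similarly, with $P_2=(Y^\circ E_k)^\dagger Y^\circ E_k$ we have $(I-V^\circ Y^\circ)E_k=(I-\Pi_R)E_k(I-P_2)$, and hence $\|(I-V^\circ Y^\circ)R^n\|\lesssim\beta^n$.

Since $\|\Phi_k\|\le\kappa^2$, relation \eqref{eq:key} yields $\|H_k-H\|\lesssim(\alpha\beta)^n+\delta$. So $H_k$ is nonsingular for large $k$, and $\|H_k^{-1}-H^{-1}\|$ obeys the same bound. Now \eqref{eq:main} follows from \eqref{eq:GRH} and \eqref{eq:delta}.
\end{proof}

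\begin{corollary}\label{cor:main}
Assume the hypotheses of Theorem~\ref{thm:main}; for instance, assume {\rm(LM)} and use the halving rule.
\begin{enumerate}
\item[(i)] With exact data, and with $j=k$ or any fixed $j$ such that $\theta^j\le\alpha\beta$,
\[
\limsup_{k\to\infty}\bigl(\|G_k-G\|+\|R_k-R\|\bigr)^{1/2^k}\le\alpha\beta .
\]
Under {\rm(LM)} the right-hand side is $|\lambda_{m-\ell}|/|\lambda_{m+\ell+1}|$.
\item[(ii)] Let the data have errors at most $\varepsilon>0$. Take $j=1$ and the least $k$ with $2^k\ge\log^2(1/\varepsilon)$. There is a constant $c'$ such that, for all small $\varepsilon$,
\[
\|G_k-G\|+\|R_k-R\|\le\varepsilon\log^{c'}(1/\varepsilon).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Under (LM) the halving rule selects $G$, by Proposition~\ref{prop:rule}. For (i), take $n$th roots in \eqref{eq:main}. In (ii), for small $\varepsilon$ we have $k\ge k_0$, $\varepsilon\le2^{-k^3}$, $\theta^n\le\varepsilon$ and $n\le2\log^2(1/\varepsilon)$, so \eqref{eq:main} gives the bound.
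\end{proof}

Part (i) is the counterpart of \eqref{eq:classical} in which the eigenvalues on the circle are skipped. Part (ii) concerns the solution of the unperturbed equation, and solving the perturbed equation exactly would not achieve it. For example, $-1+2x-x^2=0$ has the solution $1$, while the solutions of $(-1+\varepsilon)+2x-x^2=0$ are $1\pm\sqrt\varepsilon$.

\section{Examples}\label{sec:ex}

The following examples are worked out exactly by means of Lemma~\ref{lem:square}(iii). Each polynomial is defined through \eqref{eq:fact}, with $0<a,b<1$, and each satisfies (LM). Indeed, the eigenvalues can be read off from $G$ and $R$. The kernel of $A(\mu_i)$ is one-dimensional because the $i$th diagonal entry of $H^{-1}$, and hence the complementary minor of $H$, is nonzero. The pair $(M_0,L_0)$ then has only one deflating subspace with the eigenvalues prescribed for $G$, so $G$ is unique by \eqref{eq:defl} and \eqref{eq:GRH}. The same argument for the transposed reversed polynomial applies to $R$.

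\subsection{Example 1: the rate of \texttt{BS-CR}}

Let $G=\diag(1,a)$, $R=\diag(1,b)$ and
\[
H^{-1}=\mat{1&1-b\\0&1-ab},\qquad\text{so that}\qquad S_n=\mat{n&1-b^n\\0&1-(ab)^n}.
\]
CR does not break down and is bounded. We have $-A_0^{(k)}=\smat{1/n&-u/n\\0&v}$, where $u/a^n$ and $v/a^n$ tend to $1$. The smaller singular value $\sigma$ is at most $v$, as the test vector $(u,1)^\top$ shows. Its right singular vector $w$ satisfies $(1-n^2\sigma^2)w_1=uw_2$. Since $w$ is an eigenvector of $G_k^{\rm BS}$,
\[
\|G_k^{\rm BS}-G\|\ge\operatorname{dist}(Gw,\operatorname{span}w)=(1-a)|w_1w_2|=(1-a+o(1))\,a^n .
\]
This holds however accurately the small equation in \texttt{BS-CR} is solved. By Corollary~\ref{cor:main}, \texttt{LC-CR} with $j=k$ has rate at most $ab<a$.

\subsection{Example 2: unbounded iterates}

Let $G=\diag(1,a,0)$, $R=\diag(1,b,0)$ and $H^{-1}=\diag\bigl(1,\smat{1-ab&1\\1&1}\bigr)$. Then
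\[
S_n=\mat{n&0&0\\0&1-(ab)^n&1\\0&1&1},\qquad
A_0^{(k)}=\mat{-1/n&0&0\\0&b^{-n}&0\\0&-b^{-n}&0},\qquad
A_2^{(k)}=\mat{-1/n&0&0\\0&a^{-n}&-a^{-n}\\0&0&0}.
\]
There is no breakdown, but $\|A_0^{(k)}W_{G,1}\|^{1/n}\to1/b>1$. So Proposition~\ref{prop:LM} is false without boundedness, and the normalization in Corollary~\ref{cor:sub} is needed.

The ratios $\sigma_2/\sigma_1$ of $A_0^{(k)}$ and $A_2^{(k)}$ tend to zero, so the stopping test of \texttt{BS-CR} is met. However, $\widehat W$ spans $e_1,e_3$, while the correct subspace is spanned by $e_2,e_3$. By \eqref{eq:bs} and \eqref{eq:closed}, $G_k^{\rm BS}e_1=\frac n{n+1}e_1$. Any output of \texttt{BS-CR} therefore has error at least $1/(2^k+1)$. The rate of \texttt{LC-CR} with $j=k$ is again at most $ab$.

\subsection{Example 3: breakdown and a singular block}

Let $G=R=\diag(1,-1,0)$ and
\[
H^{-1}=\mat{1&1&0\\1&1&1\\0&1&t},\qquad\text{so that}\qquad S_n=\mat{n&0&0\\0&n&1\\0&1&t}\quad(k\ge1).
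\]
For every real $t$ we have $\det H=-1$ and $H_{33}=0$. If $t=1/2$, then $S_2$ is singular and CR breaks down at its first step. If $t=1$, CR does not break down and is bounded, and $\widehat W=\widehat T^\top=e_3$ up to signs. But then $\bar A_{122}=\pm H_{33}=0$, and \texttt{BS-CR} cannot form its small equation. In both cases $\theta=0$, so by \eqref{eq:main} \texttt{LC-CR} returns $G$ and $R$ exactly for all large $k$.

\subsection{Example 4: the product rate is attained}

Let $H=I_4$, $G=\diag(1,a,a,a)$ and $R=\diag(1,b,b,b)$, so that $d=2$. By the proof of Theorem~\ref{thm:norm}, the matrix $K_k-H$ is diagonal and its last three diagonal entries equal
\[
(ab)^n\frac{2s-1}{(1-s)^2+s^2},\qquad s=\frac{1-(ab)^n}{1-ab}\in\Bigl[1,\frac1{1-ab}\Bigr].
\]
For large $k$ the correction $H_k-K_k$ has rank at most $2$. Hence $\|H_k-H\|\ge\sigma_3(K_k-H)\ge\gamma(ab)^n$ with a constant $\gamma>0$. Since $H_k(G-G_k)=(H_k-H)G$ and $G$ is nonsingular, $\liminf\|G_k-G\|^{1/n}\ge ab$ for every choice of $j$. Thus the rate in Corollary~\ref{cor:main}(i) is sharp for \texttt{LC-CR}.

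\section{Conclusions}\label{sec:concl}

Whenever a weak canonical factorization exists, the normalized CR iterates behave like $G^{2^k}$ and $R^{2^k}$ up to factors polynomial in $2^k$. Given a rule that selects $G$, a correction of rank at most $d$ turns them into approximations of $G$ and $R$ that converge quadratically with rate at most $\alpha\beta$. This covers the whole setting of \cite{LM25} without its hypotheses on breakdown, boundedness and nonsingularity, and it extends to isolated solutions with any Jordan structure on the unit circle.

The analysis is asymptotic and assumes exact arithmetic on possibly perturbed data. It does not provide a computable value of $k_0$, and we report no floating-point experiments. A stopping criterion and a rounding error analysis are left for future work.

\end{document}
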